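\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\alg}{\textup{\textsf{ALG}}\xspace}
\newcommand{\malg}{\textup{\textsf{MALG}}\xspace}
\newcommand{\master}{\textup{\textsf{MASTER}}\xspace}
\newcommand{\DReg}{\textup{\textsc{D-Reg}}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\brho}{\overline{\rho}}
\newcommand{\bC}{\overline{C}}
\newcommand{\bR}{\overline{R}}
\newcommand{\nmax}{\widehat{n}}

\title{The Dynamic Regret of \textsf{MASTER}:\\ A Short Round-by-round Proof}
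\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Wei and Luo (2021) states that their black-box reduction \master has dynamic regret $\otil(\min\{\sqrt{LT},\Delta^{1/3}T^{2/3}+\sqrt T\})$ over $T$ rounds, without knowing the number $L$ or the total size $\Delta$ of the changes in the environment. We give a short, self-contained proof for the unmodified algorithm, with the same dependence on all parameters and for the whole range of regret exponents. Each round is charged according to the longest nearly stationary window that starts there. These charges also pay for the restarts, so the bounds for different blocks simply add up. We never cut a block into nearly stationary pieces, and we never count restarts. The proof also avoids a conditioning step of the original analysis that was recently disputed.
\end{abstract}

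\section{Introduction}

In a changing environment, a learner is naturally compared with the best policy of each round. Minimizing the resulting \emph{dynamic regret} is hardest when the amount of change is unknown. \citet{auer2019} and \citet{chen2019} obtained optimal rates in this case for multi-armed and contextual bandits. \citet{wei2021} then gave one reduction, \master, that also covers linear bandits and episodic MDPs. It runs copies of a stationary algorithm on random dyadic intervals, within blocks of doubling length, and restarts when one of two tests fails.

The reduction is easy to state, but its analysis takes ten lemmas and five appendices. Each block is cut into nearly stationary pieces, and a hitting time is introduced for every piece and every scale. The pieces and the restarts are both counted. A bound with many terms is then carried by H\"older's inequality from pieces to blocks, to epochs (the periods between restarts), and to the whole horizon. In addition, \citet[Section~2.1]{darling} object that the central Lemma~17 conditions on an event that changes the law of the random schedule, and they know of no repair.

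In this work we derive the theorem from a stronger statement that is easier to prove. Let $h_t$ be the length of the longest nearly stationary interval starting at round $t$. For a base algorithm with regret $\sqrt t$, we show that the dynamic regret of \master is
\[
\otil\Big(\sum_{t=1}^T 1/\sqrt{h_t}\Big).
\]
This sum depends only on the environment, and it is additive over time. The quantities $L$ and $\Delta$ enter only at the end, when the sum is evaluated.

\paragraph{Comparisons}
Table~\ref{tab:compare} sets the two proofs side by side. Four ingredients are due to Wei and Luo: the split of the regret into two terms, the multi-scale guarantee, the absence of false restarts, and the idea of waiting for a copy of the right length to expose a change. We prove each in the form we need. Our contribution is the accounting, which charges single rounds and lets the first half of an epoch pay for all of its exploration. Apart from Markov's inequality, the only outside result we use is the Azuma--Hoeffding inequality.

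\begin{table}[t]
\centering
\caption{The two proofs. Numbers in the middle column refer to \citet{wei2021}.}
\label{tab:compare}
\vspace{4pt}
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|p{6.1cm}|p{4.9cm}|}
\hline
Step & Original proof & This proof\\
\hline
Multi-scale guarantee & Lemma 3: count copies scale by scale & one Chernoff bound\\
\hline
No false restarts & Lemma 23 & same argument\\
\hline
Undetected changes & Lemmas 4, 16, 17: cut the block into pieces, with a hitting time per piece and scale & charge each round to the next dyadic interval of the right length\\
\hline
Pieces per block & Lemma 19: greedy partition and H\"older & not needed\\
\hline
Number of restarts & Lemma 24 & not needed\\
\hline
Summation & Lemmas 20--22 and Appendix F: H\"older at three levels, for $L$ and for $\Delta$ & add the bounds, then evaluate one harmonic sum\\
\hline
\end{tabular}
\end{table}

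\paragraph{Other related work}
\citet{chenluo2022} adapt \master to stochastic shortest paths, and \citet{wang2022} applies its guarantee to bandit convex optimization. We know of no earlier simplification of the proof. Randomly scheduled re-exploration appears in \citet{auer2019} and \citet{chen2019}, and our traps (Definition~\ref{def:trap}) play a role like that of the bad segments of \citet{suk2022}. The longest window whose drift stays below the statistical error is a familiar benchmark in full-information learning under drift \citep{mazzetto2023,huang2023}. There the window looks backward and the learner tries to find it. Ours looks forward and appears only in the analysis. Our final choice of a window length is the usual trade-off of \citet{besbes2014}.

\section{Problem Setting, Main Results, and High-level Ideas}

Fix $T\ge2$ and $\delta\le 1/2$ of order $1/\mathrm{poly}(T)$. Intervals are sets of consecutive integers, $[T]=[1,T]$, and $\log$ is the natural logarithm. The notation $\order$ hides absolute constants, and $\otil$ also hides powers of $\log(T/\delta)$. Put
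\[
\nmax=\log_2T+1,\qquad \lambda=6\nmax\log(T/\delta),\qquad\text{so that}\quad \lambda\ge6\nmax\ge12 .
\]

\subsection{Problem setting}

We use the model of \citet{wei2021}. Unknown functions $f_1,\dots,f_T:\Pi\to[0,1]$ on a policy set $\Pi$ are fixed in advance. In round $t$ the learner picks $\pi_t\in\Pi$ and observes $R_t\in[0,1]$ with conditional mean $f_t(\pi_t)$. Let $f_t^\star=\max_\pi f_t(\pi)$ and $\DReg=\sum_{t=1}^T(f_t^\star-R_t)$. We write $\bR_I$ for the average of $R_t$ over an interval $I$.

\paragraph{Non-stationarity measure}
Change may be measured by any upper bound on the drift of the rewards.

\begin{definition}
A non-stationarity measure is a function with $\Delta(t)\ge\max_\pi|f_t(\pi)-f_{t+1}(\pi)|$ for all $t<T$. Let $\Delta_{[s,e]}=\sum_{t=s}^{e-1}\Delta(t)$, $\Delta=\Delta_{[1,T]}$, and $L=1+|\{t<T:\Delta(t)\ne0\}|$.
\end{definition}

In particular, $f^\star$ varies by at most $\Delta_I$ on an interval $I$.

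\paragraph{Base algorithm and requirements}
The base algorithm \alg has to work only while the drift is small.

\begin{assumption}\label{assum}
\alg announces a number $\tf_t\in[0,1]$ before each round $t$ that it plays. There are a non-stationarity measure and a non-increasing function $\rho$ on $[T]$, with $\rho(k)\ge1/\sqrt k$ and $C(k)=k\rho(k)$ non-decreasing, such that the following holds. If a fresh copy of \alg plays fixed rounds $\tau_1<\dots<\tau_k$ and $D=\Delta_{[\tau_1,\tau_k]}\le\rho(k)$, then with probability at least $1-\delta/T$,
\begin{equation}\label{eq:base}
\tf_{\tau_k}\ge\min_{i\le k}f^\star_{\tau_i}-D
\qquad\text{and}\qquad
\sum_{i=1}^k\big(\tf_{\tau_i}-R_{\tau_i}\big)\le C(k)+kD .
\end{equation}
\end{assumption}

This is Assumption~1 of Wei and Luo. They number the rounds of the copy $1,\dots,k$. Since \master pauses and resumes its copies, they apply it in the form above (see the proof of their Lemma~3).

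\subsection{Main results}

From now on, Assumption~\ref{assum} holds with $C(x)=c_1x^p+c_2$, where $p\in[\frac12,1)$ and $c_1,c_2>0$. This formula defines $C(x)$ and $\rho(x)=C(x)/x$ for all real $x>0$.\footnote{In their proof, Wei and Luo give \master the truncation $\min\{1,\rho\}$, which also satisfies Assumption~\ref{assum}. Our proof holds word for word with either choice of $\rho$.} The algorithm is recalled in Section~\ref{sec:alg}.

\begin{theorem}[Theorem 2 of \citealp{wei2021}]\label{thm:main}
With probability at least $1-3\delta$, \master, which knows neither $L$ nor $\Delta$, satisfies both
\begin{align*}
\DReg&=\otil\Big(c_1L^{1-p}T^p+\frac{c_2}{c_1}L^pT^{1-p}\Big),\\
\DReg&=\otil\Big(\big(c_1\Delta^{1-p}T\big)^{\frac1{2-p}}+c_1T^p
+\frac{c_2}{c_1}\big(c_1^{-p}\Delta^pT^{2-2p}\big)^{\frac1{2-p}}+\frac{c_2}{c_1}T^{1-p}\Big).
\end{align*}
For $p=\frac12$ this reads
\[
\DReg=\otil\Big(\min\Big\{\Big(c_1+\frac{c_2}{c_1}\Big)\sqrt{LT},\ \
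\big(c_1^{2/3}+c_2c_1^{-4/3}\big)\Delta^{1/3}T^{2/3}+\Big(c_1+\frac{c_2}{c_1}\Big)\sqrt T\Big\}\Big).
\]
\end{theorem}

For $p>\frac12$, the three terms containing $c_2$ are among the lower-order terms that the original statement omits (see their Appendix~F). The factor $3$ in the probability is removed by rescaling $\delta$.

We deduce Theorem~\ref{thm:main} from a bound that mentions neither $L$ nor the total drift.

\begin{definition}
An interval $I\subseteq[T]$ is \emph{calm} if $\Delta_I\le\rho(|I|)$. Let $h_t$ be the length of the longest calm interval that starts at $t$. Let
\[
\brho(x)=c_1x^{p-1}+\frac{c_2}{c_1}x^{-p},\qquad \bC(x)=x\brho(x).
\]
\end{definition}

Single rounds are calm, and so are subintervals of calm intervals. The function $\brho$ decreases and $\bC$ increases.

\begin{theorem}\label{thm:local}
With probability at least $1-3\delta$, \master satisfies $\DReg\le\order(\lambda^4)\sum_{t=1}^T\brho(h_t)$.
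\end{theorem}

For example, if $p=\frac12$ and the environment is stationary on segments of lengths $T_1,\dots,T_L$, the bound is $\otil\big((c_1+c_2/c_1)\sum_i\sqrt{T_i}\big)$. The sum $\sum_i\sqrt{T_i}$ can be much smaller than $\sqrt{LT}$.

\subsection{High-level ideas}

For this informal sketch, take $\rho(x)=1/\sqrt x$ and ignore logarithms. Consider a block of length $N$, and let $\tg_t$ be the estimate announced by the copy that plays round $t$. One of the tests directly limits $\sum_t(\tg_t-R_t)$ to $\sqrt N$. It remains to bound the sum of the gaps $\gamma_t=f^\star_t-\tg_t$.

A fresh copy needs $\ell=1/\gamma_t^2$ calm rounds to expose a gap $\gamma_t$. If $h_t<\ell$, then $\gamma_t<1/\sqrt{h_t}$, and round $t$ is within its budget. Otherwise the next dyadic interval of length $\ell$ is a \emph{trap}: if a copy is scheduled there, the block ends. This has probability $\sqrt{\ell/N}$, so about $\sqrt{N/\ell}$ such traps go by. Each accounts for at most $\ell$ rounds with gap $1/\sqrt\ell$, for a total of $\sqrt N$. The block therefore costs $\sqrt N+\sum_t1/\sqrt{h_t}$.

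The term $\sqrt N$ is already paid for. If the block ends in a restart, it is not calm. Then the first $N$ rounds of its epoch all have $h_t<2N$, and their budgets add up to order $\sqrt N$ or more.

\section{Algorithm}\label{sec:alg}

We recall the algorithm of \citet{wei2021}, with its original constants, and state one lemma for each of its two layers.

\subsection{\textsf{MALG}: Copies on Random Dyadic Intervals}

\malg is given a first round $b$ and a \emph{planned length} $N\le T$, which is a power of two. For each $\ell\in\{1,2,4,\dots,N\}$ it splits $[b,b+N-1]$ into consecutive intervals of length $\ell$, which we call \emph{cells}. There are at most $\nmax$ lengths. Each cell of length $\ell$ is \emph{scheduled} independently with probability
\[
q_\ell=\rho(N)/\rho(\ell),
\]
and each scheduled cell receives a fresh copy of \alg. The cell of length $N$ is always scheduled. Round $t$ is played by the copy of the shortest scheduled cell containing $t$, and only this copy sees the feedback. Its estimate is denoted by $\tg_t$, and we put $\gamma_t=f_t^\star-\tg_t\le1$.

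We first study \malg running without interruption on all of $B=[b,b+N-1]\cap[T]$.

\begin{definition}\label{def:trap}
A cell $I=[s,e]\subseteq B$ is a \emph{trap} if there is a round $t\in[b,s-1]$ such that $[t,e]$ is calm and $\gamma_t\ge13\lambda\rho(|I|)$.
\end{definition}

Whether a cell is a trap is decided strictly before the cell begins, and without reference to any test or restart. This is why the conditioning problem raised by \citet{darling} does not arise here. The next lemma, proved in Appendix~\ref{app:malg}, collects all the tail bounds we need.

\begin{lemma}\label{lem:malg}
With probability at least $1-(N+1)\delta/T$, the uninterrupted run has the following properties.
\begin{enumerate}
\item[(a)] If $P\subseteq B$ is calm and is an initial segment of a scheduled cell, then
\[
\min_{t\in P}\tg_t\ge\max_{t\in P}f_t^\star-2\rho(|P|)
\qquad\text{and}\qquad
\sum_{t\in P}(\tg_t-R_t)<3\lambda C(|P|).
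\]
\item[(b)] Every cell $I\subseteq B$ has $\bR_I\le\max_{t\in I}f^\star_t+\lambda\rho(|I|)$.
\item[(c)] For each $\ell$, if there are at least $\lceil\lambda/q_\ell\rceil$ traps of length $\ell$, then one of the first $\lceil\lambda/q_\ell\rceil$ is scheduled.
\end{enumerate}
\end{lemma}

\subsection{\textsf{MASTER}: Tests and Restarts}

\master runs \malg afresh on consecutive \emph{blocks} of planned lengths $N=1,2,4,\dots$. After round $t$ of a block that began at $b$, it sets $U_t=\min_{\tau\in[b,t]}\tg_\tau$ and performs two tests.
\begin{itemize}
\item \textbf{Test 1} fails if some scheduled cell $I$ ends at $t$ and has $\bR_I\ge U_t+9\lambda\rho(|I|)$.
\item \textbf{Test 2} fails if $\sum_{\tau=b}^t(\tg_\tau-R_\tau)\ge3\lambda C(t-b+1)$.
\end{itemize}
If a test fails, the block ends, and \master restarts with $N=1$ in the next round. The restarts divide $[T]$ into \emph{epochs}. A block of planned length $N$ begins in the $N$-th round of its epoch, so indeed $N\le T$.

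\begin{lemma}\label{lem:block}
Consider a block with first round $b$ and planned length $N$, and let $E$ be the last round actually played in it. Given the history before the block, the following hold with probability at least $1-(N+1)\delta/T$.
\begin{enumerate}
\item[(i)] If a test fails in round $E$, then $[b,E]$ is not calm.
\item[(ii)] $\displaystyle\sum_{t=b}^E(f_t^\star-R_t)\le\order(\lambda^3)\Big(\bC(N)+\sum_{t=b}^E\brho(h_t)\Big)$.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:block} proves this lemma, and Appendix~\ref{app:final} derives both theorems from it.

\section{Conclusion and Future Directions}

The guarantee of \master holds as Wei and Luo stated it, and it follows from a bound with one term per round. We have not treated their separate extension to infinite-horizon MDPs. We have also kept their thresholds, which are too large for the tests to fire at practical horizons \citep{gerogiannis2024}. It would be useful to know whether a bound like Theorem~\ref{thm:local} holds with much smaller thresholds.

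\begin{thebibliography}{11}

\bibitem[Auer et~al.(2019)]{auer2019}
Peter Auer, Pratik Gajane, and Ronald Ortner.
Adaptively tracking the best bandit arm with an unknown number of distribution changes.
In \emph{Conference on Learning Theory}, 2019.

\bibitem[Besbes et~al.(2014)]{besbes2014}
Omar Besbes, Yonatan Gur, and Assaf Zeevi.
Stochastic multi-armed-bandit problem with non-stationary rewards.
In \emph{Advances in Neural Information Processing Systems}, 2014.

\bibitem[Chen and Luo(2022)]{chenluo2022}
Liyu Chen and Haipeng Luo.
Near-optimal goal-oriented reinforcement learning in non-stationary environments.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem[Chen et~al.(2019)]{chen2019}
Yifang Chen, Chung-Wei Lee, Haipeng Luo, and Chen-Yu Wei.
A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free.
In \emph{Conference on Learning Theory}, 2019.

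\bibitem[Gerogiannis et~al.(2024)]{gerogiannis2024}
Argyrios Gerogiannis, Yu-Han Huang, and Venugopal~V. Veeravalli.
Is prior-free black-box non-stationary reinforcement learning feasible?
arXiv:2410.13772, 2024.

\bibitem[Gerogiannis et~al.(2026)]{darling}
Argyrios Gerogiannis, Yu-Han Huang, and Venugopal~V. Veeravalli.
DARLING: Detection augmented reinforcement learning with non-stationary guarantees.
arXiv:2604.16684, 2026.

\bibitem[Huang and Wang(2023)]{huang2023}
Chengpiao Huang and Kaizheng Wang.
A stability principle for learning under non-stationarity.
arXiv:2310.18304, 2023.

\bibitem[Mazzetto and Upfal(2023)]{mazzetto2023}
Alessio Mazzetto and Eli Upfal.
An adaptive algorithm for learning with unknown distribution drift.
In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Suk and Kpotufe(2022)]{suk2022}
Joe Suk and Samory Kpotufe.
Tracking most significant arm switches in bandits.
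In \emph{Conference on Learning Theory}, 2022.

\bibitem[Wang(2022)]{wang2022}
Yining Wang.
On adaptivity in non-stationary stochastic optimization with bandit feedback.
arXiv:2210.05584, 2022.

\bibitem[Wei and Luo(2021)]{wei2021}
Chen-Yu Wei and Haipeng Luo.
Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach.
In \emph{Conference on Learning Theory}, pages 4300--4354, 2021. arXiv:2102.05406.

\end{thebibliography}

\appendix

\section{Analysis of the Multi-scale Algorithm}\label{app:malg}

\begin{proof}[Proof of Lemma~\ref{lem:malg}]
(a) Given the schedule, each copy plays a fixed set of rounds. For each $t\in B$, apply Assumption~\ref{assum} to the copy that plays $t$ and to its rounds up to $t$. Except with probability $N\delta/T$, \eqref{eq:base} holds in all those cases where the drift condition is met.

Let $P$ be a calm initial segment of a scheduled cell $I$. A copy that plays in $P$ belongs to a cell inside $I$, so it has not played before $P$. Its first $k$ rounds in $P$ have drift at most $\Delta_P\le\rho(|P|)\le\rho(k)$. Thus \eqref{eq:base} holds in every round of $P$. Its first inequality gives $\tg_t\ge\min_Pf^\star-\Delta_P\ge\max_Pf^\star-2\rho(|P|)$ for $t\in P$. Summing its second inequality over the copies and using $|P|\Delta_P\le C(|P|)$ gives
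\[
\sum_{t\in P}(\tg_t-R_t)\le(X_P+1)\,C(|P|),
\qquad\text{where}\quad
X_P=\sum_{\substack{J\text{ scheduled}\\ J\cap P\ne\emptyset}}\frac{C(|J\cap P|)}{C(|P|)} .
\]
For any fixed interval $P\subseteq B$, the variable $X_P$ is a sum of independent variables in $[0,1]$, one for each cell meeting $P$. The cells of length $\ell$ inside $P$ contribute at most $(|P|/\ell)\,q_\ell\,C(\ell)/C(|P|)=\rho(N)/\rho(|P|)\le1$ to its mean. At most two other cells of that length meet $P$. Hence $\E X_P\le3\nmax\le\lambda/2$. As $\exp(x)\le1+2x$ on $[0,1]$, we get $\E\exp(X_P)\le\exp(\lambda)$. By Markov's inequality, $X_P\le2\lambda$ except with probability $\exp(-\lambda)$, and this gives (a).

(b) By the Azuma--Hoeffding inequality, a sum of $k$ martingale differences in $[-1,1]$ exceeds $\lambda\sqrt k$ with probability at most $\exp(-\lambda^2/2)\le\exp(-\lambda)$. Apply this to $R_t-f_t(\pi_t)$ for $t\in I$, and use $1/\sqrt{|I|}\le\rho(|I|)$.

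(c) The coin that schedules a cell has no effect before the first round of that cell, so we may toss it then. At that moment it is already known whether the cell is a trap. Each successive trap of length $\ell$ is therefore scheduled with probability $q_\ell$, given the past. The probability that the first $k=\lceil\lambda/q_\ell\rceil$ of them exist and are all unscheduled is at most $(1-q_\ell)^k\le\exp(-\lambda)$.

Each of the three parts excludes at most $T^2$ events of probability at most $\exp(-\lambda)\le(\delta/T)^6$. Together they add at most $\delta/T$ to the failure probability.
\end{proof}

\section{Single-block Regret Analysis}\label{app:block}

The function $\brho$ was chosen to have two properties:
\begin{align}
\min\{1,\rho(x)\}&\le\brho(x)&&\text{for all }x>0,\label{eq:one}\\
C(\ell)/q_\ell&\le4\bC(N)&&\text{if }\ell\le N\text{ and }\rho(\ell)<1.\label{eq:two}
\end{align}
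For \eqref{eq:one}, let $u$ and $v$ be the two summands of $\brho(x)$. Then $\rho(x)\le u+uv$, and $\min\{1,u+uv\}\le u+v$. For \eqref{eq:two}, consider which summand of $C(\ell)$ is larger. This gives
\[
\rho(\ell)C(\ell)\le\max\{4c_1^2\ell^{2p-1},2c_2\}\le4\big(c_1^2N^{2p-1}+c_2\big)=4c_1N^{p-1}\bC(N)\le4\rho(N)\bC(N).
\]

\begin{proof}[Proof of Lemma~\ref{lem:block}]
The tests only decide when \malg stops. We may therefore view the block as the initial segment $[b,E]$ of an uninterrupted run, and assume that this run satisfies (a)--(c) of Lemma~\ref{lem:malg}. The rest of the proof is deterministic.

\medskip\noindent\emph{No false restarts.}
Suppose that $P=[b,E]$ is calm. It is an initial segment of the cell of length $N$, so Test~2 passes in round $E$ by (a). Test~1 passes too, because (b) and (a) give, for every cell $I\subseteq P$,
\[
\bR_I\le U_E+2\rho(|P|)+\lambda\rho(|I|)<U_E+9\lambda\rho(|I|).
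\]
This proves (i).

\medskip\noindent\emph{Few traps.}
Let $I=[s,e]$ be a scheduled trap of length $\ell$, with $t$ as in Definition~\ref{def:trap}. Since $[t,e]$ is calm, so is $I$, and $\max_If^\star\ge f_t^\star-\rho(\ell)$. By (a) with $P=I$,
\[
\bR_I\ge\min_{\tau\in I}\tg_\tau-3\lambda\rho(\ell)\ge f_t^\star-(3+3\lambda)\rho(\ell)\ge\tg_t+9\lambda\rho(\ell)\ge U_e+9\lambda\rho(\ell).
\]
So Test~1 fails if the block reaches round $e$, which means that $E\le e$. By (c), the interval $[b,E]$ contains at most $\lceil\lambda/q_\ell\rceil$ traps of length $\ell$.

\medskip\noindent\emph{Charging the gaps.}
Let $d_t=\min\{h_t,N\}$, and call $t\in[b,E]$ \emph{costly} if $\gamma_t>52\lambda\rho(d_t)$. By \eqref{eq:one} and $\gamma_t\le1$, every other round has
\begin{equation}\label{eq:cheap}
\gamma_t\le52\lambda\brho(d_t)\le52\lambda\big(\brho(h_t)+\brho(N)\big).
\end{equation}
The \emph{scale} of a costly round $t$ is the least $\ell\in\{1,2,4,\dots\}$ with $13\lambda\rho(\ell)\le\gamma_t$. It exists because $\rho(x)\to0$. We have $\rho(\ell)<1\le\rho(1)$, so $\ell\ge2$. Minimality and the inequality $\rho(x)\le2\rho(2x)$ now give
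\[
\gamma_t<26\lambda\rho(\ell)\le52\lambda\rho(2\ell).
\]
Since $t$ is costly, it follows that $2\ell<d_t$. Thus $\ell<N$, and $[t,t+2\ell-1]$ is calm.

Unless $t$ is one of the last $2\ell$ rounds of $[b,E]$, this calm interval lies in $[b,E]$. It then contains the first cell of length $\ell$ that starts after $t$, and that cell is a trap. Each trap arises in this way from at most $\ell$ rounds. So at most $(\lceil\lambda/q_\ell\rceil+2)\ell\le2\lambda\ell/q_\ell$ costly rounds have scale $\ell$. By \eqref{eq:two}, their gaps add up to at most
\begin{equation}\label{eq:costly}
\frac{2\lambda\ell}{q_\ell}\cdot26\lambda\rho(\ell)=52\lambda^2\,\frac{C(\ell)}{q_\ell}\le208\lambda^2\,\bC(N).
\end{equation}

\medskip\noindent\emph{Adding up.}
Either $E=b$ or Test~2 passed in round $E-1$. With \eqref{eq:one}, this gives
\begin{equation}\label{eq:test2}
\sum_{t=b}^E(\tg_t-R_t)\le\min\{N,\,3\lambda C(N)+1\}\le4\lambda\bC(N).
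\end{equation}
Since $f_t^\star-R_t=\gamma_t+(\tg_t-R_t)$, we obtain (ii) by adding \eqref{eq:cheap} over the rounds that are not costly, \eqref{eq:costly} over the at most $\nmax\le\lambda$ scales that occur, and \eqref{eq:test2}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:local} and~\ref{thm:main}}\label{app:final}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
An epoch whose last block has planned length $N$ has at least $N$ rounds, and its planned lengths add up to less than $2N$. Hence the sum of $N+1$ over all blocks is always at most $3T$. Adding the conditional failure probabilities, we find that the conclusions of Lemma~\ref{lem:block} hold for all blocks with probability at least $1-3\delta$.

Fix an epoch, and let $[b,E]$ be its last block, with planned length $N$. Either $E=T$ or, by (i), $[b,E]$ is not calm. In both cases, no calm interval that starts at or before $b$ extends beyond $E$. The first $N$ rounds of the epoch are $b-N+1,\dots,b$, so they all have $h_t<2N$. Therefore
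\[
\bC(N)\le\bC(2N)=2N\brho(2N)\le2\sum_{t\in\text{epoch}}\brho(h_t).
\]
The epoch has at most $\nmax\le\lambda$ blocks, each of planned length at most $N$. By (ii), its regret is at most $\order(\lambda^4)\sum_{t\in\text{epoch}}\brho(h_t)$. Now add over the epochs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Theorem~\ref{thm:local}. Suppose that for some real $w>0$, the horizon $[T]$ can be cut into $K\le4T/w$ calm intervals. The $j$-th round from the end of such an interval has $h_t\ge j$, so $\sum_t1/h_t\le K(1+\log T)$. Since $\brho$ decreases and $\bC$ increases, $\brho(h_t)\le\brho(w)(1+w/h_t)$. Summing over $t$ gives
\begin{equation}\label{eq:window}
\DReg=\otil\big(T\brho(w)\big)=\otil\Big(c_1Tw^{p-1}+\frac{c_2}{c_1}Tw^{-p}\Big).
\end{equation}

The $L$ stationary segments are calm, so \eqref{eq:window} holds with $w=T/L$. This is the first bound.

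The second bound follows from \eqref{eq:window} with $w=\min\{T,(c_1T/\Delta)^{1/(2-p)}\}$, where $w=T$ if $\Delta=0$. It remains to justify this choice. If $\brho(w)\ge1$, then \eqref{eq:window} is trivial. Otherwise \eqref{eq:one} gives $\rho(w)<1\le\rho(1)$, so $w>1$ and $\rho(w)\ge c_1w^{p-1}\ge w\Delta/T$. Cut $[T]$ after every multiple of $\lfloor w\rfloor$, and also wherever $\lfloor\Delta_{[1,t]}/\rho(w)\rfloor$ changes. Each piece has length at most $w$ and drift less than $\rho(w)$, so it is calm. The number of pieces is at most $1+T/\lfloor w\rfloor+\Delta/\rho(w)\le4T/w$, as required.
\end{proof}

\end{document}
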